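\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}

\title{A Short Proof of Consistency in the Mallows-Binomial Model\\ for Rankings and Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Mallows-Binomial model of Pearce and Erosheva describes judges who both rank and score a collection of objects. Its main statistical guarantee, consistency of the maximum likelihood estimator, was originally argued through uniform convergence of the loglikelihood on a compact parameter set. We give a self-contained proof in two short steps. An explicit continuous formula recovers the parameters from the distribution, and the arithmetic-geometric mean inequality forces the fitted distribution toward the true one. The only limit theorem used is the law of large numbers for relative frequencies. The proof covers partial rankings and tied qualities, places no bounds on the estimator, and gives almost sure convergence.
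\end{abstract}

\section{Introduction}\label{sect:introduction}

People who evaluate things often report their opinions twice. A grant reviewer marks every proposal and then names a few favorites, and a member of a hiring committee rates each applicant and then draws up an ordered shortlist. The Mallows-Binomial model of \citet{PE2022a} treats the two reports, \textit{scores} and \textit{rankings}, as noisy views of one vector $p$ of object qualities. A further parameter $\theta$ measures how closely the judges' rankings follow the order of $p$.

The main theorem of that paper, its Proposition 2, states that the maximum likelihood estimator (MLE) of $(p,\theta)$ converges in probability to the truth as the number of judges grows. Two features of the model obstruct the usual proofs of such a statement. The likelihood depends on the order of $p$, so it can jump when two qualities cross. In addition, the parameter space is not compact, and the estimate of $\theta$ is infinite with positive probability.

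In this paper, we avoid both obstacles by following the classical advice of \citet{Rao1957,Rao1958} and estimating the distribution first. Although the distribution is a discontinuous function of the parameters, the parameters are a continuous function of the distribution. Indeed, $p$ is a rescaled mean score, and $e^{-\theta}$ is a fixed root of the ratio of the smallest ranking probability to the largest. This ratio does not depend on which rankings attain the two extremes, so the order of $p$ drops out of the argument.

Section \ref{sect:relatedwork} reviews earlier proofs and the ideas we borrow. Section \ref{sect:method} defines the model and contains the whole proof of consistency, and Section \ref{sect:discussion} discusses its scope. Two appendices show that the MLE exists and derive a rate of convergence.

\section{Related Work}\label{sect:relatedwork}

The ranking distribution used here is due to \citet{Mallows1957}, and its version for partial rankings to \citet{Fligner1986}. For rankings without scores, \citet{Tang2019} studies the bias of the estimated scale and the probability of misidentifying the consensus ranking. That analysis uses the familiar fact that an adjacent swap changes the probability of a ranking by a factor $e^{\pm\theta}$. Our formula for $\theta$ is a version of this fact that does not refer to the consensus ranking. \citet{AA2025} treat Mallows models with other distances by first recovering the consensus ranking and then analyzing score equations.

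For the Mallows-Binomial model, the only earlier consistency argument we know is in Appendix B of \citet{PE2022a}. It restricts the parameters to a compact set and aims to verify the conditions of \citet[Theorem 5.7]{vdV1998}. To do so it draws on a uniform convergence criterion of \citet{Newey1991}, a lemma of \citet{NM1994}, moment formulas for the Kendall distance, and a separate proof of identifiability. Its Lipschitz estimate for the loglikelihood evaluates two parameter values at a common order of the objects, and so does not account for the jumps. A later note \citep{PE2022b} restates the theorem for bounded parameters and distinct qualities, and uses it to study asymptotic normality and the bootstrap. We use none of these results.

Our proof rests on two older ideas. The first is to prove convergence of the fitted distribution and then require the parameter to be a continuous function of the distribution. This is due to \citet{Rao1957,Rao1958}; see also \citet{BK1971} for a systematic account of consistency on finite sample spaces. The second is to average the square root of the likelihood ratio, the standard starting point for consistency in Hellinger distance \citep{vdG1993}. What we add is an explicit inverse for the Mallows-Binomial model, which settles Rao's continuity requirement, and an arrangement of these ideas that is short enough to give in full.

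\section{Consistent Estimation from Rankings and Scores}\label{sect:method}

We first fix notation, then recover the parameters from the distribution, and finally prove consistency.

\subsection{The Mallows-Binomial Model}

Fix integers $J\geq 2$, $1\leq R\leq J$, and $M\geq 1$.\footnote{The condition $J\geq2$ is implicit in the original statement. With a single object there is only one ranking, and $\theta$ does not affect the distribution.} A judge gives $J$ objects a vector of scores $X\in\{0,\dots,M\}^J$ and a \textit{top-$R$ ranking} $\Pi$, which is a list of $R$ distinct objects. Let $\Omega$ be the finite set of possible pairs $(\pi,x)$. Write $a\prec_\pi b$ if $\pi$ lists $a$, and lists $b$ either later or not at all. The Kendall distance from $\pi$ to a complete ranking $\pi_0$ is the number of discordant pairs,
\[
d(\pi,\pi_0)=\#\{(a,b): a\prec_\pi b \text{ and } b\prec_{\pi_0}a\}.
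\]

Let $p\in[0,1]^J$, let $\phi=e^{-\theta}$, and let the \textit{consensus ranking} $\pi_0$ list the objects in nondecreasing order of $p$. Ties may be broken in any way. The Mallows-Binomial$(p,\theta)$ distribution on $\Omega$ is
\begin{equation}\label{Eq:model}
P(\pi,x)=\frac{\phi^{d(\pi,\pi_0)}}{\psi}\prod_{j=1}^J\binom{M}{x_j}p_j^{x_j}(1-p_j)^{M-x_j},
\qquad \psi=\sum_{\pi'}\phi^{d(\pi',\pi_0)},
\end{equation}
where the sum runs over all top-$R$ rankings. We allow $\theta\in[0,\infty]$, with $e^{-\infty}=0$ and $0^0=1$, so that every sample has an MLE (Appendix \ref{sect:A_exist}).

\subsection{Statistical Properties}

\subsubsection{Identifiability}

Let $D=\max_\pi d(\pi,\pi_0)$. Relabeling the objects shows that $D$ does not depend on $\pi_0$. Also $D\geq1$, since a ranking may begin with the second object of $\pi_0$. For any probability distribution $Q$ on $\Omega$, with ranking marginal $Q_\Pi$, define
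\begin{equation}\label{Eq:T}
T(Q)=\left(\frac{E_Q[X]}{M},\ \left(\frac{\min_\pi Q_\Pi(\pi)}{\max_\pi Q_\Pi(\pi)}\right)^{1/D}\right).
\end{equation}

\begin{proposition}\label{prop:inverse}
The map $T$ is continuous, and $T(P)=(p,e^{-\theta})$ for every Mallows-Binomial$(p,\theta)$ distribution $P$ with $p\in[0,1]^J$ and $\theta\in[0,\infty]$.
\end{proposition}

\begin{proof}
The mean, minimum, and maximum in Equation \ref{Eq:T} are continuous in $Q$ because $\Omega$ is finite, and the maximum is never zero. Under $P$, the score $X_j$ is Binomial with mean $Mp_j$. The smallest value of $d(\pi,\pi_0)$ is $0$, attained by the first $R$ entries of $\pi_0$, and the largest is $D$. Since $0\leq\phi\leq1$, the largest ranking probability is $1/\psi$ and the smallest is $\phi^D/\psi$.
\end{proof}

\subsubsection{Consistency}

Let $Z_1,Z_2,\dots$ be independent observations from a Mallows-Binomial distribution $P$. Let $(\hat p_I,\hat\theta_I)$ be an MLE based on the first $I$ of them, and let $\hat P_I$ be the fitted distribution. The truth is among the candidates in the maximization, so
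\begin{equation}\label{Eq:mle}
\prod_{i=1}^I\hat P_I(Z_i)\ \geq\ \prod_{i=1}^I P(Z_i).
\end{equation}
This is the only property of the MLE that we use. The next result is Proposition 2 of \citet{PE2022a}, with a stronger mode of convergence.

\begin{proposition}\label{prop:consistency}
Let the true parameters be $p\in(0,1)^J$ and $\theta\in(0,\infty)$. For any choice of MLEs, $(\hat p_I,\hat\theta_I)\to(p,\theta)$ almost surely, and hence in probability, as $I\to\infty$.
\end{proposition}

\begin{proof}
By Equation \ref{Eq:model}, $P(z)>0$ for every $z\in\Omega$. Let $F_I(z)$ be the fraction of $Z_1,\dots,Z_I$ equal to $z$. Define three vectors in the Euclidean space $\mathbb{R}^\Omega$, coordinate by coordinate:
\[
u=\sqrt{P},\qquad v_I=\sqrt{\hat P_I},\qquad w_I=F_I/\sqrt{P}.
\]
By the arithmetic-geometric mean inequality and Equation \ref{Eq:mle},
\[
\langle w_I,v_I\rangle
=\frac1I\sum_{i=1}^I\sqrt{\frac{\hat P_I(Z_i)}{P(Z_i)}}
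\ \geq\ \left(\prod_{i=1}^I\frac{\hat P_I(Z_i)}{P(Z_i)}\right)^{1/(2I)}
\geq\ 1=\langle w_I,u\rangle .
\]
Both $u$ and $v_I$ are unit vectors, so this says that $\|w_I-v_I\|\leq\|w_I-u\|$. The triangle inequality then gives
\begin{equation}\label{Eq:key}
\|v_I-u\|\leq 2\,\|w_I-u\|.
\end{equation}
Almost surely $F_I\to P$, by the strong law of large numbers. On that event $w_I\to u$, so $v_I\to u$ and $\hat P_I\to P$. By Proposition \ref{prop:inverse},
\[
(\hat p_I,e^{-\hat\theta_I})=T(\hat P_I)\longrightarrow T(P)=(p,e^{-\theta}).
\]
Since $e^{-\theta}>0$, taking logarithms gives $\hat\theta_I\to\theta$.
\end{proof}

\subsubsection{Rate of Convergence}

The quantity $I\|w_I-u\|^2$ is Pearson's chi-squared statistic at the true distribution, so Equation \ref{Eq:key} also yields a rate.

\begin{proposition}\label{prop:rate}
In the setting of Proposition \ref{prop:consistency}, $\|\hat p_I-p\|+|\hat\theta_I-\theta|=O_p(I^{-1/2})$.
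\end{proposition}

The calculation appears in Appendix \ref{sect:A_rate}. For complete rankings and distinct qualities, this is the rate in the normal limits of \citet{PE2022b}. Proposition \ref{prop:rate} needs neither restriction.

\section{Discussion}\label{sect:discussion}

We have derived consistency of the Mallows-Binomial MLE from one identity and one inequality. The proof needs no uniform law of large numbers, no compactness or separation argument, and no closed form for $\psi$ or for the moments of the Kendall distance. It also never has to show that the consensus ranking is estimated correctly, which is why tied qualities require no special treatment. Identifiability of $(p,\theta)$ follows at once from Proposition \ref{prop:inverse}.

The argument applies somewhat more widely. Any estimator satisfying Equation \ref{Eq:mle} is covered, including a maximizer over any smaller parameter set that contains the truth. Thus the conclusion holds if one bounds the parameters, excludes $\theta\in\{0,\infty\}$, or fixes a rule for breaking ties in the model, provided the maximum is attained. The Kendall distance may also be replaced by any nonnegative discrepancy that is invariant under relabeling and has minimum $0$ and maximum $D>0$.

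Like the original theorem, our results hold $J$, $R$, and $M$ fixed. The constant in Proposition \ref{prop:rate} depends on the size of $\Omega$ and on the smallest ranking probability, and is far too large to serve as an error bar for a small panel of judges.

\appendix

\section{Existence of $(\hat p,\hat\theta)$ in the Mallows-Binomial Distribution}\label{sect:A_exist}

Fix a complete ranking $\pi_0$. The pairs $(p,\phi)\in[0,1]^{J+1}$ with $p_{\pi_0(1)}\leq\dots\leq p_{\pi_0(J)}$ form a compact set. On this set the likelihood is a polynomial divided by the polynomial $\psi^I\geq1$, so it is continuous and attains its maximum. The best of these $J!$ maximizers is an MLE. This is the optimization over weakly ordered qualities that \citet[Section 4]{PE2022a} carry out, with the endpoints of the range of $\theta$ included. By Proposition \ref{prop:consistency}, almost surely $\hat p_I\in(0,1)^J$ and $\hat\theta_I\in(0,\infty)$ for all large $I$. From then on, the maximum over these open ranges is attained as well.

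\section{Rate of Convergence of $(\hat p,\hat\theta)$ in the Mallows-Binomial Distribution}\label{sect:A_rate}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Each $F_I(z)$ has mean $P(z)$ and variance $P(z)(1-P(z))/I$, so
\[
E\|w_I-u\|^2=\sum_{z\in\Omega}\frac{\operatorname{Var}F_I(z)}{P(z)}=\frac{|\Omega|-1}{I}.
\]
The coordinates of $u$ and $v_I$ lie in $[0,1]$. Hence Equation \ref{Eq:key} and Markov's inequality give
\[
\|\hat P_I-P\|\leq2\|v_I-u\|\leq4\|w_I-u\|=O_p(I^{-1/2}).
\]
By Proposition \ref{prop:inverse}, $\hat p_I-p$ is a fixed linear function of $\hat P_I-P$. By the same proposition, $\hat\theta_I$ and $\theta$ are the values at $\hat P_I$ and $P$ of
\[
Q\mapsto \frac1D\Big(\log\max_\pi Q_\Pi(\pi)-\log\min_\pi Q_\Pi(\pi)\Big).
\]
This map is Lipschitz on the set where $\min_\pi Q_\Pi(\pi)\geq\frac12\min_\pi P_\Pi(\pi)>0$. That set contains $P$, and contains $\hat P_I$ with probability tending to one, which proves the claim.
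\end{proof}

\begin{thebibliography}{99}

\bibitem[Alimohammadi and Asgari(2025)]{AA2025}
Y. Alimohammadi and K. Asgari.
Mallows model with learned distance metrics: Sampling and maximum likelihood estimation.
arXiv:2507.08108, 2025.

\bibitem[Br{\o}ns and Keiding(1971)]{BK1971}
H. Br{\o}ns and N. Keiding.
Consistency of maximum likelihood estimators in the finite case.
Preprint No.~5, Institute of Mathematical Statistics, University of Copenhagen, 1971.

\bibitem[Fligner and Verducci(1986)]{Fligner1986}
M. A. Fligner and J. S. Verducci.
Distance based ranking models.
\textit{Journal of the Royal Statistical Society, Series B}, 48(3):359--369, 1986.

\bibitem[Mallows(1957)]{Mallows1957}
C. L. Mallows.
Non-null ranking models. I.
\textit{Biometrika}, 44(1/2):114--130, 1957.

\bibitem[Newey(1991)]{Newey1991}
W. K. Newey.
Uniform convergence in probability and stochastic equicontinuity.
\textit{Econometrica}, 59(4):1161--1167, 1991.

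\bibitem[Newey and McFadden(1994)]{NM1994}
W. K. Newey and D. McFadden.
Large sample estimation and hypothesis testing.
In \textit{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier, 1994.

\bibitem[Pearce and Erosheva(2022a)]{PE2022a}
M. Pearce and E. A. Erosheva.
A unified statistical learning model for rankings and scores with application to grant panel review.
\textit{Journal of Machine Learning Research}, 23, 2022a. arXiv:2201.02539.

\bibitem[Pearce and Erosheva(2022b)]{PE2022b}
M. Pearce and E. A. Erosheva.
On the validity of bootstrap uncertainty estimates in the Mallows-Binomial model.
arXiv:2206.12365, 2022b.

\bibitem[Rao(1957)]{Rao1957}
C. R. Rao.
Maximum likelihood estimation for the multinomial distribution.
\textit{Sankhy\=a}, 18:139--148, 1957.

\bibitem[Rao(1958)]{Rao1958}
C. R. Rao.
Maximum likelihood estimation for the multinomial distribution with infinite number of cells.
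\textit{Sankhy\=a}, 20:211--218, 1958.

\bibitem[Tang(2019)]{Tang2019}
W. Tang.
Mallows ranking models: Maximum likelihood estimate and regeneration.
In \textit{Proceedings of the 36th International Conference on Machine Learning}, PMLR 97, 2019. arXiv:1808.08507.

\bibitem[van de Geer(1993)]{vdG1993}
S. van de Geer.
Hellinger-consistency of certain nonparametric maximum likelihood estimators.
\textit{The Annals of Statistics}, 21(1):14--44, 1993.

\bibitem[van der Vaart(1998)]{vdV1998}
A. W. van der Vaart.
\textit{Asymptotic Statistics}.
Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
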